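\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\gen}{\mathrm{gen}}
\newcommand{\IC}{\mathcal{C}}
\newcommand{\SC}{\mathcal{SC}}
\newcommand*\ub[1]{\overline{#1}}
\newcommand*\lb[1]{\underline{#1}}

\begin{document}

\title{On core coincidence in cooperative interval games: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A cooperative interval game is core-coincident if its interval core generates
exactly the payoff vectors of its selection core. The main theorem of Bok
(2018) asserts that coincidence fails whenever two associated classical games
have nonempty cores.

As printed, that statement is false. We add a non-degeneracy assumption and
prove the corrected theorem by one extremal choice. The assumption holds, for
instance, if there are at least two players and every proper coalition has an
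interval of positive length.

We then characterize all core-coincident games, with no assumption on
degeneracy. This determines exactly when the printed conclusion holds. Both
proofs use only the definitions and compactness of the core.
\end{abstract}

\section{Introduction}

When the worth of a coalition is known only up to an interval, stability can be
defined in two ways. One may pay the players in intervals, which leads to the
\emph{interval core}. One may also collect the cores of all classical games
compatible with the data, which leads to the \emph{selection core}.

Alparslan G\"ok \cite{gokphd} (see also \cite{setvalued}) asked when the two
approaches give the same payoff vectors. Bok and Hlad\'ik \cite{BH} proved that
one inclusion always holds, and restated the other as solvability of a linear
system for each point of the selection core. Building on this, Bok
\cite[Theorem 6]{bok} stated that a large class of games is not
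core-coincident, and named that theorem as the main contribution of the paper.
We know of no proof other than the original one.

The statement cannot be proved as printed, because it has counterexamples. Its
proof treats a coalition paid exactly its lower bound as being paid less than
its upper bound, and this requires an interval of positive length. We therefore
prove a corrected statement, and then find the exact range of validity of the
printed one.

\paragraph{Our results.}
The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:pos} gives counterexamples to the printed statement.
\item Section \ref{sec:neg} proves the corrected theorem. It assumes that, for
some two players, all coalitions containing the first but not the second have
intervals of positive length. The proof needs no case distinction, no excess
function, and only one of Bok's two hypotheses. Both of Bok's corollaries
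follow, for at least two players.
\item Section \ref{sec:char} gives a necessary and sufficient condition for an
arbitrary interval game to be core-coincident.
\end{itemize}

The auxiliary game $u$ below, and the idea of moving payoff between two players
inside its core, come from \cite{bok}. Large cores are due to Sharkey
\cite{sharkey}. Est\'evez-Fern\'andez \cite{ef} characterized them by comparing
a game with the games obtained by raising the worth of the grand coalition. One
step in Section \ref{sec:char} is in that spirit, and we prove it directly.

\section{Preliminaries}

\subsection{Classical cooperative games}

Fix a player set $N=\{1,\dots,n\}$. A coalition $S\subseteq N$ is \emph{proper}
if $\emptyset\neq S\neq N$. For $x\in\mathbb R^N$ put $x(S)=\sum_{k\in S}x_k$.
Vectors are compared coordinatewise, and $e_k$ is the $k$th unit vector.

\begin{definition}
\emph{(Game, core, large core)} A game is a map $v:2^N\to\mathbb R$ with
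$v(\emptyset)=0$. A vector $x$ is \emph{acceptable} for $v$ if $x(S)\ge v(S)$
for all $S\subseteq N$. The \emph{core} $C(v)$ consists of the acceptable
vectors with $x(N)=v(N)$. It is \emph{large} if for every acceptable $y$ there
is $a\in C(v)$ with $a\le y$.
\end{definition}

The core is compact, since it is closed and its points satisfy
$v(\{k\})\le x_k\le v(N)-v(N\setminus\{k\})$ for every $k$.

A game is \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all
$S,T\subseteq N$. Two classical facts about a convex game $v$ will be used, in
corollaries only.
\begin{itemize}
\item (Shapley \cite{shapley}) For every $S\subseteq N$ there is $a\in C(v)$
with $a(S)=v(S)$. In particular, $C(v)\neq\emptyset$.
\item (Sharkey \cite{sharkey}) The core $C(v)$ is large.
\end{itemize}

\subsection{Cooperative interval games}

\begin{definition}
\emph{(Interval game)} An interval game $w$ assigns to each $S\subseteq N$ an
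interval $w(S)=[\lb w(S),\ub w(S)]$, where $\lb w$ and $\ub w$ are games with
$\lb w\le\ub w$. We write $|w|=\ub w-\lb w$. A \emph{selection} of $w$ is a
game $v$ with $\lb w\le v\le\ub w$.
\end{definition}

\begin{definition}
\emph{(The two cores)} The \emph{selection core} $\SC(w)$ is the union of the
cores of all selections. The \emph{interval core} $\IC(w)$ consists of the
tuples of intervals $([a_k,b_k])_{k\in N}$ such that $a(S)\ge\lb w(S)$ and
$b(S)\ge\ub w(S)$ for all $S$, with both equalities for $S=N$. The union of the
corresponding boxes $\prod_k[a_k,b_k]$ is denoted by $\gen(\IC(w))$. The game
is \emph{core-coincident} if $\gen(\IC(w))=\SC(w)$.
\end{definition}

These are the definitions of \cite{bok}, written in terms of endpoints. An
interval game is \emph{strongly balanced} if all its selections have nonempty
cores, and \emph{selection convex} if they are all convex. It is a \emph{convex
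interval game} if $\lb w$, $\ub w$ and $|w|$ are convex.

Throughout, $u$ is the selection with
$$u(N)=\ub w(N),\qquad u(S)=\lb w(S)\quad\text{for } S\neq N.$$

\section{Core coincidence}

The statement under discussion is the following.

\begin{quote}
\textbf{Statement B} \cite[Theorem 6]{bok}. If $C(u)\neq\emptyset$ and
$C(\ub w)\neq\emptyset$, then $w$ is not core-coincident.
\end{quote}

We first write out the two sets being compared:
\begin{align}
\gen(\IC(w))&=\{x:\ a\le x\le b\text{ for some }a\in C(\lb w),\ b\in C(\ub w)\},
\label{eq:gen}\\
\SC(w)&=\{x:\ x\text{ is acceptable for }\lb w,\ x(N)\le\ub w(N)\}.
\label{eq:sc}
\end{align}
Equation \eqref{eq:gen} is just the definition. In \eqref{eq:sc}, the inclusion
$\subseteq$ is immediate. Conversely, a vector $x$ in the right-hand side lies
in the core of the selection that equals $x(N)$ on $N$ and $\lb w$ elsewhere.
The two formulas give $\gen(\IC(w))\subseteq\SC(w)$; compare
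\cite[Theorems 7 and 8]{BH}.

By \eqref{eq:sc}, the unallocated amount can be handed to any player $k$:
\begin{equation}\label{eq:raise}
x\in\SC(w)\quad\Longrightarrow\quad x+\bigl(\ub w(N)-x(N)\bigr)e_k\in C(u).
\end{equation}

\subsection{Positive results}\label{sec:pos}

A game with $\lb w=\ub w$ and a nonempty core already contradicts Statement B,
because both sets then equal that core. Excluding such games is not enough.

\begin{proposition}\label{prop:counter}
Let $n\ge2$. Suppose that $w(\{k\})=[0,0]$ for every player $k$, that
$\ub w(S)=0$ for every proper $S$, and that $\lb w(N)=0$. Then $w$ satisfies
both hypotheses of Statement B and is core-coincident.
\end{proposition}
\begin{proof}
Both $C(u)$ and $C(\ub w)$ equal the nonempty set
$\{x\ge0:\ x(N)=\ub w(N)\}$. Every $x\in\SC(w)$ lies above $0\in C(\lb w)$, and
by \eqref{eq:raise} it lies below a point of $C(u)=C(\ub w)$. Hence
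$x\in\gen(\IC(w))$. \qed
\end{proof}

Here the intervals of all coalitions with at least two members may have
arbitrary lengths. A small instance is $n=2$, $w(\{1\})=w(\{2\})=[0,0]$,
$w(N)=[0,1]$.

\subsection{Negative results}\label{sec:neg}

We now prove the corrected form of Statement B.

\begin{theorem}\label{thm:main}
Let $C(u)\neq\emptyset$. Suppose there are distinct players $i,j$ such that
$|w|(S)>0$ for every coalition $S$ containing $i$ but not $j$. Then $w$ is not
core-coincident.
\end{theorem}
\begin{proof}
Choose $x\in C(u)$ with $x_j$ maximal. As $u$ is a selection, $x\in\SC(w)$.
Suppose that $x\in\gen(\IC(w))$. Then $x\le b$ for some $b\in C(\ub w)$, and
$x(N)=b(N)$ forces $x=b$. So $x(S)\ge\ub w(S)>u(S)$ for every $S$ containing
$i$ but not $j$. Only these coalitions lose when $i$ pays $j$. Hence
$x+\varepsilon(e_j-e_i)\in C(u)$ for small $\varepsilon>0$, contrary to the
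choice of $x$. \qed
\end{proof}

The hypothesis $C(\ub w)\neq\emptyset$ was not needed. Next we recover
\cite[Corollaries 1 and 2]{bok}. The first of these tacitly requires $n\ge2$,
since every one-player game is core-coincident.

\begin{corollary}
Let $n\ge2$ and $|w|(S)>0$ for every proper $S$. If $w$ is strongly balanced,
selection convex, or a convex interval game, then it is not core-coincident.
Each of the three classes contains such a game.
\end{corollary}
\begin{proof}
In each case $C(\lb w)\neq\emptyset$, by definition or by Shapley's result. So
$C(u)\neq\emptyset$ by \eqref{eq:raise}, and Theorem \ref{thm:main} applies to
any two players.

The game $w(S)=[\,n|S|^2,\ n|S|^2+|S|\,]$ lies in all three classes. Indeed,
$|w|$ is additive, and for incomparable $S,T$ every selection $v$ satisfies
$$v(S\cup T)+v(S\cap T)-v(S)-v(T)\ \ge\
2n\,|S\setminus T|\,|T\setminus S|-|S|-|T|\ \ge\ 0.$$
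Thus all selections are convex and have nonempty cores. \qed
\end{proof}

\subsection{A characterization}\label{sec:char}

If $C(u)=\emptyset$, then $\SC(w)=\emptyset$ by \eqref{eq:raise}, and $w$ is
trivially core-coincident. The next theorem covers all other games, including
all those in Statement B.

\begin{theorem}\label{thm:char}
Let $C(u)\neq\emptyset$. Then $w$ is core-coincident if and only if both of the
following hold:
\begin{enumerate}
\item[(a)] $C(u)=C(\ub w)$;
\item[(b)] $|w|(N)=0$, or the core of $\lb w$ is large.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a) and (b), and let $x\in\SC(w)$. By \eqref{eq:raise} and (a), $x$ lies
below a point of $C(\ub w)$. By \eqref{eq:sc} and (b), it lies above a point of
$C(\lb w)$; when $|w|(N)=0$, this point is $x$ itself. Hence
$x\in\gen(\IC(w))$.

Conversely, let $w$ be core-coincident. Every $x\in C(u)$ lies in $\SC(w)$, so
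it lies below some $b\in C(\ub w)$, and $x(N)=b(N)$ gives $x=b$. The inclusion
$C(\ub w)\subseteq C(u)$ is trivial. This proves (a).

For (b), suppose that $|w|(N)>0$, and let $y$ be acceptable for $\lb w$. Since
$\gen(\IC(w))=\SC(w)\supseteq C(u)\neq\emptyset$, the set $C(\lb w)$ is
nonempty. Choose $a\in C(\lb w)$ minimizing
$$f(z)=\max_{k\in N}\,(z_k-y_k).$$
For $t\in(0,1)$, the vector $x=(1-t)a+ty$ is acceptable for $\lb w$. As
$a(N)<\ub w(N)$, we can fix $t$ so small that $x(N)\le\ub w(N)$. Then
$x\in\SC(w)=\gen(\IC(w))$, so $a'\le x$ for some $a'\in C(\lb w)$. Therefore
$$f(a)\le f(a')\le f(x)=(1-t)f(a).$$
It follows that $f(a)\le0$, that is, $a\le y$. \qed
\end{proof}

Thus, under its own hypotheses, the conclusion of Statement B holds precisely
when (a) or (b) fails. Condition (b) does not follow from (a), even if $\lb w$
and $\ub w$ both have nonempty cores.

\begin{example}
Let $n=3$, $w(\{1,2\})=w(\{1,3\})=[1,1]$ and $w(N)=[1,2]$, and let all other
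intervals be $[0,0]$. Then $u=\ub w$, so (a) holds. The vector
$(0,1,1)\in C(u)$ does not lie above $(1,0,0)$, the only point of $C(\lb w)$.
So the game is not core-coincident.
\end{example}

The characterization gives a second way to repair Statement B, in which only
two intervals need positive length.

\begin{corollary}
Let $n\ge2$ and $C(u)\neq\emptyset$. If $|w|(N)>0$ and $|w|(\{i\})>0$ for some
player $i$, then $w$ is not core-coincident.
\end{corollary}
\begin{proof}
Suppose it is. A vector $y$ with $y_i=\lb w(\{i\})$ and all other coordinates
sufficiently large is acceptable for $\lb w$. By (b), there is $a\in C(\lb w)$
with $a\le y$. Applying \eqref{eq:raise} to $a$ with $k\neq i$ gives
$x\in C(u)$ with $x_i=a_i\le\lb w(\{i\})<\ub w(\{i\})$. This contradicts (a).
\qed
\end{proof}

By Proposition \ref{prop:counter}, the assumption on a one-player coalition
cannot be replaced by any assumption on the lengths of the intervals of larger
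coalitions. For the convex classes the answer is fully explicit.

\begin{corollary}
Let $\lb w$ be convex, as it is for selection convex games and for convex
interval games. Then $w$ is core-coincident if and only if $|w|(S)=0$ for every
proper $S$.
\end{corollary}
\begin{proof}
Shapley's result and \eqref{eq:raise} give $C(u)\neq\emptyset$. If $|w|$
vanishes on proper coalitions, then $u=\ub w$, so (a) holds, and (b) is
Sharkey's result.

Conversely, let $w$ be core-coincident and let $S$ be proper. Take
$a\in C(\lb w)$ with $a(S)=\lb w(S)$, and apply \eqref{eq:raise} with
$k\notin S$. The resulting vector $x$ lies in $C(u)=C(\ub w)$, so
$\lb w(S)=x(S)\ge\ub w(S)$. \qed
\end{proof}

\section{Conclusion and future research}

We close with a summary.
\begin{itemize}
\item Statement B fails without a further assumption (Proposition
\ref{prop:counter}).
\item It holds if, for some two players, all coalitions containing the first
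but not the second have intervals of positive length. Maximizing one coordinate
over $C(u)$ gives a witness (Theorem \ref{thm:main}).
\item In general, core coincidence reduces to conditions on the classical games
$\lb w$, $u$ and $\ub w$ (Theorem \ref{thm:char}).
\end{itemize}
A natural next step is to make conditions (a) and (b) explicit for interval
games from applications in which $\lb w$ is not convex.

\end{document}
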